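# The Price of Aggregate Bandit Feedback under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with aggregate bandit feedback (ABF), the agent sees its trajectory and its total reward, but not the individual rewards. In tabular and linear MDPs this costs only polynomial factors. We show that with general function approximation the cost is superpolynomial, even when random actions already explore the state space, and we determine it.

Consider horizon $H$, two actions, a realizable and Bellman-complete value class, and a known policy with concentrability $C$. With per-step rewards, polynomially many episodes suffice. With ABF, the worst-case number is $\exp(\Theta(\sqrt{H\log C}))$, for $\mathrm{poly}(H)\le C\le 2^{H/4}$. A lower bound of $\exp(\Omega(H^{1/3}))$ remains when every reward is a deterministic function of the state and action. The matching algorithm needs only realizability of the optimal advantage function. An extension of it learns under coverability alone, in $\exp(\tilde O(H^{2/3}))$ episodes.

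## 1 Introduction

Many sequential tasks are graded once, at the end. A learner must then work out which of its decisions earned the grade. Whether this credit assignment problem is a statistical obstacle is a basic question for reinforcement learning (RL). It also underlies the comparison between outcome and process supervision of language models.

Efroni et al. (2021) formalized the question as RL with aggregate bandit feedback (ABF) and solved the tabular case. Cassel et al. (2024) moved to function approximation, and obtained $\mathrm{poly}(d,H)\sqrt K$ regret in linear MDPs. Beyond linear models, the standard theory for per-step rewards rests on two conditions: a Bellman-complete value class and coverage of the state-action space (Chen and Jiang, 2019; Xie et al., 2023). Jia et al. (2025) and Chen et al. (2025) showed that ABF is also tractable under coverage, if the learner has a class of reward models that predicts the total reward of each trajectory. This leaves open whether the standard conditions suffice for ABF by themselves.

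We show that they do not. The table gives the number of episodes for two actions and a realizable, Bellman-complete class $\mathcal F$. Here $\log|\mathcal F|$ and $1/\epsilon$ are polynomial in $H$, and the coverage coefficient $C$ is a sufficiently large polynomial in $H$.

| Setting | Per-step rewards | ABF, lower bound | ABF, upper bound |
|---|---|---|---|
| Known exploratory policy | $\mathrm{poly}(H)$ | $e^{\Omega(\sqrt{H\log C})}$ | $e^{O(\sqrt{H\log C})}$ |
| Same, with deterministic rewards $r(x,a)$ | $\mathrm{poly}(H)$ | $e^{\Omega(H^{1/3})}$ | $e^{O(\sqrt{H\log C})}$ |
| Coverability only | $\mathrm{poly}(H)$ | $e^{\Omega(\sqrt{H\log C})}$ | $e^{\tilde O(H^{2/3})}$ |

In our hard instances the uniform policy covers every other policy, and the optimal state-value function is known. With per-step rewards, least squares regression solves them. The difficulty therefore comes entirely from credit assignment.

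The main technical ingredient is a *decoy chain*. It quickly forgets past actions, so exponentially many copies can run in parallel without harming coverage. A moment-matching argument makes each copy indistinguishable from a chain that obeys the Bellman equations. A second ingredient converts rewards that depend on the next state into rewards of the form $r(x,a)$, while revealing almost nothing. The upper bounds use tests that follow a hypothesis over a short window of steps.

**Related Work.** Variants of ABF include binary labels (Chatterji et al., 2021) and adversarial losses (Cohen et al., 2021). Liu et al. (2026) give an efficient $\sqrt K$ algorithm for adversarial linear MDPs. Ren and Xie (2026) study the offline problem with a learned reward model.

The closest work is Chen et al. (2025). Besides their upper bound, they separate the two feedback models using generalized linear rewards and $H=2$. By their own upper bound, that example cannot have small coverability.

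Without completeness, offline learning is hard even with per-step rewards (Foster et al., 2022; Jia et al., 2024). We borrow from these works the device of hiding a latent state behind a random encoding. Mhammedi et al. (2024) show that realizability and coverability suffice when the learner can reset to visited states. Li (2026) obtains an $\exp(\Theta(\sqrt H))$ rate for a different problem, policy learning with resets under pushforward concentrability.

Our proofs also adapt several older ideas:

- potential-based shaping (Ng et al., 1999);
- distributions with proportional moments (Raskhodnikova et al., 2009), and interpolation at squares (Špalek, 2008);
- adding estimated action gaps to an outcome (Murphy, 2003; Robins, 2004);
- pairwise tournaments between value functions (Xie and Jiang, 2021).

## 2 Problem Setup

**Markov Decision Process.** An MDP has a finite layered state space $\mathcal X$, a set $\mathcal A$ of $A\ge2$ actions, a horizon $H$ and a fixed initial state $x_1$. Playing $a_h$ in $x_h$ produces a pair $(r_h,x_{h+1})\in[0,1]\times\mathcal X$ whose law depends only on $(x_h,a_h)$. In particular, the reward may depend on the next state. We write $r_h(x,a)$ for its mean. Rewards are *state-action deterministic* if $r_h=r_h(x_h,a_h)$ always holds.

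**Policy and Value.** Policies may be randomized and history dependent. Let $d_h^\pi$ be the law of $(x_h,a_h)$ under $\pi$, let $V^\pi=\mathbb E_\pi\sum_h r_h$, and let $V^\star=\max_\pi V^\pi$. The *optimal gap* is $g_h^\star(x,a)=\max_{a'}Q_h^\star(x,a')-Q_h^\star(x,a)$. Telescoping the Bellman equations gives, for every $\pi$,

$$V^\star-V^\pi=\mathbb E_\pi\sum_{h=1}^H g^\star_h(x_h,a_h).\tag{1}$$

**Function Approximation.** The learner knows a finite class $\mathcal F$ of sequences $f=(f_h)_{h\le H}$, where $f_h:\mathcal X\times\mathcal A\to[0,H]$ and $f_{H+1}=0$. The class is *realizable* if $Q^\star\in\mathcal F$. It is *Bellman complete* if, for all $f\in\mathcal F$ and all $h$, the function

$$(x,a)\mapsto r_h(x,a)+\mathbb E\big[\max_{a'}f_{h+1}(x_{h+1},a')\mid x_h=x,\ a_h=a\big]$$

equals $f'_h$ for some $f'\in\mathcal F$.

**Coverage.** The MDP has *coverability* at most $C$ if there are distributions $\mu_h$ with $d_h^\pi\le C\mu_h$ for all $\pi$ and $h$. A Markov policy $\mu$ is *$C$-exploratory* if this holds with $\mu_h=d_h^\mu$.

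**Aggregate Feedback and Regret.** In each episode $k\le K$, the learner plays a policy $\pi^k$. It observes the states, the actions and the total $v=\sum_h r_h$. After the last episode it outputs a policy $\hat\pi$, which is *$\epsilon$-optimal* if $V^\star-V^{\hat\pi}\le\epsilon$. Its regret is $\sum_k(V^\star-V^{\pi^k})$.

Our benchmark is the following standard guarantee for fitted Q-iteration (see Chen and Jiang, 2019).

**Fact.** *Suppose that $\mathcal F$ is Bellman complete and a $C$-exploratory policy is known. With per-step rewards, $O(CH^4\epsilon^{-2}\log(2H|\mathcal F|/\delta))$ episodes give an $\epsilon$-optimal policy with probability $1-\delta$.*

Indeed, backward least squares has mean squared Bellman error $\eta=O(H^2\log(2H|\mathcal F|/\delta)/K)$ under $\mu$ in every layer. The greedy policy then loses at most $2H\sqrt{C\eta}$. Under coverability alone, realizability and completeness still give polynomial sample complexity and $\sqrt K$ regret (Xie et al., 2023).

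## 3 Algorithms and Main Results

We first state the lower bounds, and then the two algorithms.

**Notation.** The letter $c$ denotes a positive universal constant. Each $f\in\mathcal F$ defines a gap function $g_h(x,a)=\max_{a'}f_h(x,a')-f_h(x,a)$, and $\mathcal G$ is the set of these functions. Realizability implies $g^\star\in\mathcal G$. The policy $\pi_g$ plays an action at which $g$ vanishes. Ties are broken by a fixed rule.

### 3.1 Separating Aggregate from Per-Step Feedback

**Theorem 1.** *Let $(2H)^{40}\le C\le2^{H/4}$. There are a class $\mathcal F$ with $|\mathcal F|\le2^H$ and a family of two-action MDPs of horizon $H$ with the following properties.*

1. *In every member, $\mathcal F$ is realizable and Bellman complete, and the uniform policy is $C$-exploratory.*
2. *Every ABF learner that uses $K\le\exp(c\sqrt{H\log C})$ episodes has $V^\star-\mathbb EV^{\hat\pi}\ge1/100$ on some member. It also has expected regret at least $K/100$ on some member.*

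**Theorem 2.** *For every sufficiently large $H$, there are such a class and family with state-action deterministic rewards, for which property 1 holds with $C=H^{40}$. Every ABF learner that uses $K\le\exp(cH^{1/3})$ episodes has $V^\star-\mathbb EV^{\hat\pi}\ge1/H$ on some member.*

The proofs are in Appendices A and B.

**Discussion.** The polynomial bound of Chen et al. (2025) adds two assumptions to the per-step theory:

- (a) The mean reward lies in a known class of small log-cardinality, and completeness holds for every reward in that class.
- (b) $\mathbb E[v\mid\text{trajectory}]=\sum_h r_h(x_h,a_h)$.

Neither can be dropped. The instances of Theorem 1 satisfy (a), but their rewards depend on the next state, so (b) fails. The instances of Theorem 2 satisfy (b) with no noise at all, but they do not satisfy (a).

### 3.2 Gap Tournament

For $g\in\mathcal G$, define the *corrected outcome* $Y_g=v+\sum_h g_h(x_h,a_h)$. By (1), $\mathbb E_\pi Y_{g^\star}=V^\star$ for every $\pi$. A candidate $g$ is therefore refuted by any two policies under which $Y_g$ has different means.

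Fix a window length $\ell$. The *$(g,g')$-probe at step $h$* plays $\arg\max_a(g_h-g'_h)(x_h,a)$, and then follows $\pi_{g'}$ for $\ell-1$ steps. Windows are truncated at step $H$. For a pair $\omega=(g,g')$, let $\omega^+$ be the $(g,g')$-probe and $\omega^-$ the $(g',g)$-probe.

> **Algorithm 1: Gap Tournament**
>
> **Input:** $\mathcal G$, an exploratory policy $\mu$, a window length $\ell$, a sample size $n$.
>
> 1. For each $h$, collect $n$ episodes that use uniform actions in steps $h,\dots,h+\ell-1$ and $\mu$ elsewhere.
> 2. For each $h$ and $\omega=(g,g')$, let $\pi^\pm$ run $\omega^\pm$ at step $h$ and follow $\mu$ outside the window. Estimate $\mathbb E_{\pi^\pm}Y_g$ from the $h$-th dataset by importance weighting.
> 3. Let $\mathrm{score}(g)=\max_{h,g'}|\hat{\mathbb E}_{\pi^+}Y_g-\hat{\mathbb E}_{\pi^-}Y_g|$.
> 4. Return $\pi_{\hat g}$, where $\hat g$ minimizes the score.

**Theorem 3.** *Suppose that $g^\star\in\mathcal G$ and that $\mu$ is $C$-exploratory. Let $\epsilon,\delta\in(0,1)$. With suitable $\ell$ and $n$, Algorithm 1 returns an $\epsilon$-optimal policy with probability $1-\delta$, using*

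$$K=O\Big(A^2C^2H^7\,e^{4\sqrt{H\log A\,\log(2CH)}}\;\epsilon^{-2}\log(2H|\mathcal F|/\delta)\Big)$$

*episodes.*

**Discussion.** For two actions and the range of $C$ in Theorem 1, this is $e^{O(\sqrt{H\log C})}\epsilon^{-2}\log(2|\mathcal F|/\delta)$. The two theorems thus match up to the constant in the exponent. Algorithm 1 is nonadaptive and does not use completeness. Hence neither adaptivity nor completeness improves the order of the exponent.

### 3.3 Learning without an Exploratory Policy

When no exploratory policy is known, the learner must steer toward states where the remaining candidates disagree. Our second algorithm chains probes together. At the start of each window it draws a new pair, among those that disagree most at the current state. Appendix C gives the algorithm and its analysis.

**Theorem 4.** *Suppose that $g^\star\in\mathcal G$ and that the coverability is at most $C$. Let $\epsilon,\delta\in(0,1)$. There is an ABF learner that returns an $\epsilon$-optimal policy with probability $1-\delta$, using*

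$$(AH)^{O(H^{2/3})}\,(C/\epsilon)^{O(H^{1/3})}\,\log^2(2|\mathcal F|/\delta)$$

*episodes.*

**Discussion.** To our knowledge, Theorem 4 is new even for per-step rewards. Under realizability and coverability alone, the elementary online bounds scale with $A^H$ or with $|\mathcal F|$.

Both algorithms enumerate $\mathcal F$, so the guarantees are statistical only. We have not optimized the exponent $40$. The exact rates in the last two rows of the table remain open.

## 4 Analysis

This section explains the lower bound and proves Theorem 3.

### 4.1 Overview of the Lower Bound

**A hidden lock.** Each of $N$ hypotheses has its own coordinate in the state. A coordinate is either off, or on and pointing to one of $M$ actions. Following the pointers of the true coordinate for $m$ consecutive steps earns a constant advantage. Otherwise the total reward is almost always a fair coin.

**The obstacle.** By (1), the learner can test a hypothesis without opening the lock. Following a pointer avoids a gap now, so it must cause an equal gap later. In other words, it must keep the coordinate on. By coverage, a coordinate that can be kept on is also on fairly often under random play. It therefore seems that the gaps cannot die out before the episode ends, where a test would expose them.

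**Hidden rates.** Each coordinate switches on spontaneously at a hidden rate $p$, which is redrawn every $m$ steps. At the end of such an epoch, $p$ decides whether the coordinate survives.

For a large parameter $b$, we choose the law of $p$ so that survival has probability at most $1/b$. Yet given that the coordinate switched on during the epoch, survival has probability exactly $1-1/b$, whatever else was seen. So almost all coordinates die, while those that are seen to switch on appear to persist.

The discrepancy shows only if a coordinate stays on for a whole epoch or survives $m$ epochs. Each event affects about a $b^{-m}$ fraction of the coordinates. With binary actions, $H\approx m^2\log b$ and $C=\mathrm{poly}(b)$, so $b^m=\exp(\Theta(\sqrt{H\log C}))$.

**Completeness.** Finally, we shape the rewards by the optimal value function. The total reward changes only by a constant, and the mean reward at each step now reveals the true gap. All hypotheses then share one state-value function, which makes the class Bellman complete.

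### 4.2 Analysis of Gap Tournament

For $\omega=(g,g')$, define the *disagreement*

$$D^\omega_h(x)=\max_a(g_h-g'_h)(x,a)-\min_a(g_h-g'_h)(x,a).$$

The difference $g-g'$ is nonnegative at the action of $\pi_{g'}$ and nonpositive at the action of $\pi_g$. Hence $|(g_h-g'_h)(x,a)|\le D_h^\omega(x)$ for every $a$.

**Lemma 5 (Probes).** *Fix a pair $\omega$, a step $h$, a policy $\pi$, a Markov policy $\mu$ and a function $w:\mathcal X\to[0,1]$. Let $\pi^\pm$ follow $\pi$ before step $h$. With probability $w(x_h)$ it then runs $\omega^\pm$ followed by $\mu$, and otherwise it follows $\mu$. Define*

$$\mathrm{disc}(\omega)=(\mathbb E_{\pi^+}-\mathbb E_{\pi^-})Y_g-(\mathbb E_{\pi^+}-\mathbb E_{\pi^-})Y_{g'}.$$

*Then*

$$\mathbb E_\pi[w(x_h)D^\omega_h(x_h)]\le \mathrm{disc}(\omega)+\sum_{\pm}\sum_{t\ge h+\ell}\mathbb E_{\pi^\pm}\big[\mathbf 1\{\text{probe is run}\}\,D_t^\omega(x_t)\big].$$

**Proof.** We have $Y_g-Y_{g'}=\sum_t(g_t-g'_t)(x_t,a_t)$. Steps before $h$, and episodes without a probe, contribute equally under $\pi^+$ and $\pi^-$. The sum over the window is at least $\max_a(g_h-g'_h)(x_h,a)$ under $\omega^+$. It is at most $\min_a(g_h-g'_h)(x_h,a)$ under $\omega^-$. Each later term has absolute value at most $D^\omega_t(x_t)$. ∎

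**Proof of Theorem 3.** Importance weights are at most $A^\ell$, and $Y_g\in[0,2H^2]$. By Hoeffding's inequality, with probability $1-\delta$ every estimate has error at most

$$\alpha=2H^2A^\ell\sqrt{\log(4H|\mathcal F|^2/\delta)/(2n)}.$$

On this event $\mathrm{score}(\hat g)\le\mathrm{score}(g^\star)\le2\alpha$. Hence the pair $\omega=(\hat g,g^\star)$ has $\mathrm{disc}(\omega)\le4\alpha$ at every step.

Put $e_h=\mathbb E_\mu D_h^\omega(x_h)$ and $E_h=\sum_{t\ge h}e_t$. Lemma 5 with $w\equiv1$, together with coverage, gives $e_h\le4\alpha+2CE_{h+\ell}$. Summing over steps,

$$E_h\le4H\alpha+2CH\,E_{h+\ell}.$$

With $B=\lceil H/\ell\rceil$, unrolling gives $E_1\le8H\alpha(2CH)^{B-1}$. Since $\hat g$ vanishes along $\pi_{\hat g}$, equation (1) yields

$$V^\star-V^{\pi_{\hat g}}\le CE_1\le4\alpha(2CH)^B.$$

Choose $\ell=\lceil\sqrt{H\log(2CH)/\log A}\,\rceil$, and the smallest $n$ that makes the right side at most $\epsilon$. Then $K=Hn$ satisfies the stated bound. ∎

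## A Proof of Theorem 1

We construct the hidden rate and the two chains, prove coverage, and then assemble the MDPs. Fix an integer $m\ge4$ and a power of two $b\ge8m^2$. Set

$$M=b^8,\qquad N=b^{2m},\qquad T=m^2,\qquad s=1-1/b.$$

### A.1 The hidden rate

**Lemma 6.** *There are a finitely supported distribution $\rho$ on $[1/M,b^{-5}]$ and a map $\sigma:\mathrm{supp}\,\rho\to\{0,1\}$ such that $q:=\mathbb E_\rho\sigma(p)\in(0,1/b]$ and*

$$\mathbb E_\rho[(\sigma(p)-s)P(p)]=0\tag{2}$$

*for every polynomial $P$ of degree at most $m$ with $P(0)=0$.*

**Proof.** Let $k_j=4b^2j^2$ for $j\in[m]$, so that $k_j\le b^3$. For every such $P$, interpolation at $0,k_1,\dots,k_m$ gives $P(1)=\sum_jL_jP(k_j)$, where

$$|L_j|=\frac1{k_j}\prod_{i\ne j}\frac{k_i-1}{|k_j-k_i|}\le\frac1{k_j}\prod_{i\ne j}\frac{i^2}{|j^2-i^2|}=\frac1{k_j}\cdot\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le\frac2{k_j}.$$

Thus $\sum_j|L_j|\le b^{-2}$. Writing $\delta_k$ for a point mass, define

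$$\nu_1=\sum_{L_j>0}L_j\delta_{k_j},\qquad \nu_0=\delta_1+\sum_{L_j<0}|L_j|\delta_{k_j}.$$

These measures have disjoint supports and give the same integral to every such $P$. In particular $\nu_1\ne0$.

Draw $k$ with law proportional to $s\nu_1+(1-s)\nu_0$, and put $p=k/M$. Set $\sigma(p)=1$ exactly when $k\in\mathrm{supp}\,\nu_1$. The left side of (2) is proportional to $s(1-s)\int P(k/M)\,d(\nu_1-\nu_0)=0$. Finally, $q\le b^{-2}/(1-s)=1/b$. ∎

### A.2 The decoy chain and the true chain

Both chains run for steps $t=1,\dots,T$, with actions $a_t\in[M]$. The steps form $m$ *epochs* of length $m$.

**Decoy chain.** The state is $(p_t,y_t)$, where $p_t\in\{0\}\cup\mathrm{supp}\,\rho$ and $y_t\in\{0\}\cup[M]$. The chain is *on*, with pointer $y_t$, if $y_t\ne0$. It is *dead* if $p_t=0$. Initially $p_1\sim\rho$. Independently, $y_1$ is $0$ with probability $1/2$ and otherwise uniform on $[M]$. Step $t$ has three parts.

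1. Draw a bit $o_t$ with mean $p_t+s\,\mathbf 1\{y_t\ne0\}\big(\mathbf 1\{a_t=y_t\}-1/M\big)$.
2. If $t$ ends an epoch and $p_t>0$, perform a *check*. Set $S=\sigma(p_t)$. If $S=1$, draw a fresh $p_{t+1}\sim\rho$; otherwise set $p_{t+1}=0$. At all other steps $p_{t+1}=p_t$.
3. If $o_t=1$ and $p_{t+1}>0$, draw $y_{t+1}$ uniformly from $[M]$. Otherwise set $y_{t+1}=0$.

The mean in part 1 lies in $[0,1]$, because $1/M\le p_t\le1-s$ whenever $y_t\ne0$. The *record* of the chain consists of all the $y_t$, all the $o_t$ and the outcomes $S$ of the checks.

**Value coefficients.** Set $\tau_{T+1}=1$, $\beta_{T+1}\equiv0$ and $\sigma(0)=0$. Write $\bar\beta_t=\mathbb E_\rho\beta_t(p)$. Going backward, define

$$(\lambda_t,\ \beta_t(p))=\begin{cases}\big(s\tau_{t+1},\ \ \lambda_tp+\sigma(p)\bar\beta_{t+1}\big)&\text{if $t$ ends an epoch,}\\[2pt] \big(\tau_{t+1},\ \ \lambda_tp+\beta_{t+1}(p)\big)&\text{otherwise,}\end{cases}$$

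and $\tau_t=s(1-1/M)\lambda_t$. Then $\beta_t(0)=0$, and

$$0\le\beta_t\le Tb^{-5}\le1/b,\qquad 1\ge\tau_t\ge1-(2T+m)/b\ge5/8.$$

**True chain.** This chain has two more variables: a sign $u_t$ and a balance $z_t$, with $u_1=1$ and $z_1=0$. Both are frozen once the chain is dead. At each step while it is alive, let $u'$ be a fresh uniform sign if $y_t=0$, and let $u'=u_t$ otherwise. Away from checks, $u_{t+1}=u'$ and $z_{t+1}=z_t$.

The chain follows parts 1–3, with these changes at the $j$-th check:

- If $o_t=1$ and $u'=-1$, then $S$ is a fresh Bernoulli$(s)$ variable. Otherwise $S=\sigma(p_t)$.
- The sign is reset to $u_{t+1}=1$.
- The balance $z_{t+1}$ is drawn from $\{\pm2j/m\}$ if $S=1$, and from $\{\pm5\}$ if $S=0$. Its mean is $z_t+\xi$, where

$$\xi=o_t\Big[u'(s-S)\tau_{t+1}+\mathbf 1\{u'=-1\}(\sigma(p_t)-s)\bar\beta_{t+1}\Big].$$

Before this check, $|z_t|=2(j-1)/m$. Also $|\xi|\le2/b\le1/m$ if $S=1$, and $|\xi|\le2$ if $S=0$. So the draw is well defined, and each of its two values has probability at least $1/(5m)$.

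Define the potential and the gaps by

$$U_t=z_t+\beta_t(p_t)+\tau_t\mathbf 1\{y_t\ne0\},\qquad \Delta_t(y,a)=s\lambda_t\mathbf 1\{y\ne0,\ a\ne y\}.$$

Then $|U_t|\le5$ and $U_0:=\mathbb EU_1\ge5/16$.

**Lemma 7 (Bellman equation).** *At every state of the true chain and for every action $a$,*

$$\mathbb E[U_{t+1}\mid\text{state},a]=U_t-\Delta_t(y_t,a).$$

**Proof.** Condition also on $o_t$ and $u'$. We claim that the mean of $U_{t+1}$ is then $z_t+\beta_t(p_t)+\lambda_t(o_t-p_t)$. Away from checks this follows from the definitions.

At a check, the mean is $z_t+\mathbb E[\xi+S(\bar\beta+\tau o_t)]$, where we drop the index $t+1$ and write $\sigma=\sigma(p_t)$. The expectation equals

- $\sigma\bar\beta$, if $o_t=0$;
- $(s-\sigma)\tau+\sigma(\bar\beta+\tau)$, if $o_t=1$ and $u'=1$;
- $(\sigma-s)\bar\beta+s(\bar\beta+\tau)$, if $o_t=1$ and $u'=-1$.

In all three cases it is $\sigma\bar\beta+s\tau o_t$, which proves the claim. Averaging over $o_t$ gives the lemma. ∎

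Call a record *exposed* if the chain survives all $m$ checks, or if $y_t\ne0$ and $o_t=1$ at every step of some epoch.

**Lemma 8 (Indistinguishability).** *Fix $a_1,\dots,a_T$. The record has the same law in both chains. In the true chain, given any record that is not exposed, $U_{T+1}$ is uniform on $\{\pm5\}$.*

**Proof.** Consider an epoch in which the chain is alive, and condition on the earlier record. The rate $p$ of this epoch is a fresh draw from $\rho$. Up to the check, both chains generate the $y_t$ and $o_t$ by the same rule. Their likelihood is a polynomial $P(p)$ of degree at most $m$. There are three cases.

*The last bit $o_t$ of the epoch is $0$.* Both chains use $S=\sigma(p)$, and $\xi=0$.

*The last bit is $1$, and the chain was on at every step.* Then $u'=1$, so both chains use $S=\sigma(p)$. The record is exposed.

*The last bit is $1$, and the chain was off at some step.* At the last such step it drew $o_t=1$, which had probability $p$. Hence $P(0)=0$, and by (2) the posterior mean of $\sigma(p)$ is $s$. The sign used at the check was drawn at that same step. It is uniform, and independent of $p$ and of the record so far.

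In this third case, $S$ is therefore Bernoulli$(s)$ in the decoy chain, and also in the true chain for either value of $u'$. So $u'$ remains uniform given $S$. Moreover, given $u'=-1$ and $S$, the mean of $\sigma(p)$ is still $s$. Both terms of $\xi$ thus have mean zero given the record through the check.

After a check, $p$ is redrawn or set to zero, $u$ is reset, and $z$ does not affect the record. The later record therefore depends on the past only through the earlier record. By induction over epochs, the two laws agree.

It also follows that, given a full record that is not exposed, every $\xi$ has mean zero. Hence so does $z_{T+1}$. The chain is then dead at the end, so $U_{T+1}=z_{T+1}\in\{\pm5\}$. ∎

### A.3 Coverage

For $\theta\in[N]$, run $N$ chains with common actions and independent randomness. Coordinate $\theta$ is a true chain, and the others are decoys. Let $\mathbb P_{\mathrm u}$ denote the law under uniform actions.

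**Lemma 9.** *For every policy $\pi$, even one that sees all variables, the law of the joint state at time $t$ is at most $60mM^3$ times its law under $\mathbb P_{\mathrm u}$.*

**Proof.** *Step 1: the decoys.* In a decoy chain, $p$ evolves independently of the actions. Averaging over the uniform pointer $y_{t+1}$ shows that $o_{t+1}$ has mean $p_{t+1}$ for each fixed $a_{t+1}$, whether or not the chain is on. So the two-step kernel does not depend on the first action.

This property passes to products. Let $X_t$ be the joint state of the decoys, with kernels $P_{t,a}$. Then $P_{t,a}P_{t+1,a'}$ does not depend on $a$. For any adaptive policy,

$$\mathbb E_\pi P_{t+1,a'}(X_{t+1},\cdot)=\big(\mathbb E_\pi P_{t,1}(X_t,\cdot)\big)P_{t+1,a'}.$$

By induction, $\mathbb E_\pi P_{t,a}(X_t,\cdot)$ does not depend on $\pi$. Consequently,

$$\mathbb P_\pi(X_{t+1}=x)\le\sum_a\mathbb E_\pi P_{t,a}(X_t,x)=M\,\mathbb P_{\mathrm u}(X_{t+1}=x).\tag{3}$$

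*Step 2: the rate of the true chain.* Suppose that $j$ epochs have ended before time $t$. By Lemma 8, the true chain has $\mathbb P_{\mathrm u}(p_t=p)=q^j\rho(p)$ for $p>0$. We claim that

$$\mathbb P_\pi(p_t=p,\ X_t=x)\le3M\,\mathbb P_{\mathrm u}(p_t=p)\,\mathbb P_{\mathrm u}(X_t=x).\tag{4}$$

The value $p=0$ is possible only when $j\ge1$. Then $\mathbb P_{\mathrm u}(p_t=0)\ge1/2$, and (3) suffices.

For $p>0$, draw all the random seeds of the true chain in advance. They include a rate $p^{(i)}$ for each epoch $i$, and uniform variables $\eta_t\in[0,1]$ such that $o_t=1$ exactly when $\eta_t$ is at most the mean in part 1. The fresh Bernoulli variable is used at a check only if the chain switched on during that epoch. Surviving check $i$ therefore implies the event

$$\mathcal E_i=\{\sigma(p^{(i)})=1\}\cup\{\eta_t\le p^{(i)}\text{ for some $t$ in epoch }i\}.$$

Equation (2) with $P(p)=p$ gives $\mathbb E[p(1-\sigma)]=\frac{1-s}{s}\mathbb E[p\sigma]\le qb^{-5}$. Hence

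$$\mathbb P(\mathcal E_i)\le q+mqb^{-5}\le q(1+1/m).$$

These events are independent. So $\mathcal E_1\cap\dots\cap\mathcal E_j\cap\{p^{(j+1)}=p\}$ has probability at most $3q^j\rho(p)$. Given the seeds, $\pi$ is an adaptive policy for the decoys, and (3) applies. This proves (4).

*Step 3: the other variables.* Under uniform actions, $o_t$ has mean $p_t$ given the past. Condition on $p_t=p>0$. Then $y_t=0$ has probability at least $1/2$, and each other value has probability at least $M^{-2}$. At the first step of a later epoch, this follows from the decoy chain by Lemma 8.

At the first step of an epoch, $u_t=1$. At other steps, passing through $y_{t-1}=0$ shows that each value of $(y_t,u_t)$ has probability at least $1/(4M^2)$. The balance does not affect the other variables, so each of its possible values has conditional probability at least $1/(5m)$. When $p_t=0$, only the balance is random. Thus, given $p_t$, every reachable value of $(y_t,u_t,z_t)$ has probability at least $1/(20mM^2)$.

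Finally, the true chain and $X_t$ are independent under $\mathbb P_{\mathrm u}$. Indeed, they are independent given the action sequence, and the law of $X_t$ is the same for every fixed sequence. Combining this with (4) proves the lemma. ∎

### A.4 The MDPs and the function class

**Two actions.** Begin at a fixed state with potential $U_0$, from which either action draws the initial states of the chains. Enter each action in $[M]$ one bit at a time, keeping the prefix in the state. The horizon becomes

$$H_0=1+8m^2\log_2b.$$

For a longer horizon $H$, add idle steps at the start.

At a state with a given prefix, set $U=U_t-\min_a\Delta_t(y_t^\theta,a)$, where $a$ ranges over the completions of the prefix. For each $i\in[N]$, define $g^i(x,\text{bit})=s\lambda_t$ if $y^i_t\ne0$ and this bit is the first to depart from $y^i_t$. Otherwise define $g^i=0$. Each $g^i$ vanishes at some action of every state. By Lemma 7,

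$$\mathbb E[U(x_{h+1})\mid x_h,a_h]=U(x_h)-g^\theta(x_h,a_h).\tag{5}$$

**Hiding.** The *visible part* of a state consists of the step index, the prefix and $(y^i_t)_{i\le N}$. The *hidden part* consists of the rates, the sign and the balance. Identify the possible hidden parts with elements of a finite cyclic group $\Gamma$.

Fix a large integer $n_0$ and a key $\chi:[n_0]\to\Gamma$. At each step, draw a fresh uniform $\mathsf n\in[n_0]$. The state of the MDP is

$$(\text{visible part},\ \ \mathsf n,\ \ \text{hidden part}+\chi(\mathsf n)).$$

For fixed $(\theta,\chi)$ this is a fully observed MDP. Our family is indexed by these pairs.

**Rewards and class.** Define

$$r_h=\frac12+\frac{U(x_{h+1})-U(x_h)}{20}\in[0,1],\qquad f^i_h=\frac{H-h+1}2-\frac{g^i}{20},\qquad\mathcal F=\{f^i:i\in[N]\}.$$

The class depends only on the visible part. By (5), the mean reward is $1/2-g^\theta/20$. At unreachable states, use this mean as the reward, with an arbitrary transition.

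It follows that $Q^\star=f^\theta$. All the $f^i$ have the same maximum over actions, so the backup of every $f^i_{h+1}$ is $f^\theta_h$. Thus $\mathcal F$ is realizable and Bellman complete. Likewise, the backup under the candidate reward $1/2-g^i/20$ is $f^i_h$, which is condition (a) of Section 3.1.

Adding the prefix multiplies the ratio in Lemma 9 by at most $M$. The variable $\mathsf n$ does not change it, and the current action contributes a factor of $2$. So the uniform policy is exploratory with coefficient $120mM^4\le M^5=b^{40}$.

The total reward is $v=H/2+(U_{T+1}-U_0)/20$. Therefore

$$V^\star-V^\pi=(U_0-\mathbb E_\pi U_{T+1})/20.\tag{6}$$

### A.5 Completing the proof

Draw $\theta$ and $\chi$ uniformly, and let $K\le b^{m-2}$. Treat a run of $\hat\pi$ as episode $K+1$.

Until a value of $\mathsf n$ repeats, the masked parts are independent uniform variables, which the learner could generate itself. Choose $n_0$ so that a repeat has probability at most $1/400$. Up to this error, we may assume that the learner sees only the records, as they unfold, and $U_{T+1}$.

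In the *null experiment*, all $N$ chains are decoys and $U_{T+1}$ is replaced by an independent uniform element of $\{\pm5\}$. The probability of a transcript factors into the learner's action probabilities and the probabilities of the chains given those actions. By Lemma 8, experiment $\theta$ and the null experiment give equal probability to every transcript in which coordinate $\theta$ is never exposed. Their total variation distance is therefore at most the null probability that $\theta$ is exposed in some episode.

Consider one epoch of the null experiment, and two distinct coordinates $i,i'$ that are both on. Condition on everything that happened before their current pointers were drawn. However the action is chosen, the probability that both draw $o_t=1$ is at most

$$\sum_{a\in[M]}\mathbb E\prod_{l\in\{i,i'\}}\Big(p^l_t+s\big(\mathbf 1\{a=y_t^l\}-1/M\big)\Big)=Mp_t^ip_t^{i'}\le b^{-2}.$$

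So the fraction of coordinates exposed by this epoch has second moment at most $b^{-2m}+1/N=2b^{-2m}$. A coordinate survives all checks with probability $q^m\le b^{-m}$. The expected fraction exposed in one episode is thus at most $3mb^{-m}$.

Averaged over $\theta$, the total variation distance is at most $3m(K+1)b^{-m}\le1/400$. Together with the error from repeats, this is below $1/100$. Since $|U_{T+1}|\le5$, each of the $K+1$ episodes satisfies

$$U_0-\mathbb EU_{T+1}\ge\frac5{16}-\frac{10}{100}\ge\frac15.\tag{7}$$

By (6), both claims in property 2 hold on average over $(\theta,\chi)$. Hence each holds for some member.

It remains to choose the parameters. Let $b$ be the largest power of two with $b^{40}\le C$, and let

$$m=\Big\lfloor\sqrt{(H-1)/(8\log_2b)}\Big\rfloor.$$

The assumptions on $C$ give $m\ge4$ and $b\ge H\ge8m^2$. Also $H_0\le H$, $N\le2^H$ and $b^{m-2}=\exp(\Omega(\sqrt{H\log C}))$. ∎

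## B Proof of Theorem 2

We modify the two-action process of Appendix A.4 before applying the hiding step. For a transition $(x,a)\to x'$, put

$$\iota=U(x')-U(x)+g^\theta(x,a).$$

By (5), $\iota$ has mean zero given $(x,a)$, and $|\iota|\le10$. Its finitely many possible values are rational, so they lie on a common grid.

Let $\kappa$ be the distribution on this grid with $\kappa(\zeta)\propto e^{-|\zeta|/20}$. Since $\kappa(\zeta-\iota)\le2\kappa(\zeta)$, the function $\kappa_\iota=2\kappa-\kappa(\cdot-\iota)$ is also a distribution.

The idea is to draw $x'$ at a hidden random time and to mask $\iota$ by offsets that are chosen one step earlier. This is a discrete analogue of the noncanonical representations of Brownian motion studied by Lévy and by Jeulin and Yor.

**Delayed transitions.** Let $k=4m\log_2b$ and $\alpha_i=2^{i-k}$. Replace each transition by the following $2k+2$ steps. Actions at the inserted states have no effect.

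- *Stage 0, one step.* With probability $\alpha_0$, draw $x'$. Display $w_0=\iota$ if it was drawn, and $w_0=0$ otherwise.
- *Stage $i=1,\dots,k$, first step.* Draw an offset $\zeta_i$. Its law is $\kappa_\iota$ if $x'$ has already been drawn, and $\kappa$ otherwise. Display $0$.
- *Stage $i$, second step.* If $x'$ has not been drawn, draw it with probability $\alpha_{i-1}/(1-\alpha_{i-1})$. Display $w_i=\zeta_i+\iota\,\mathbf 1\{x'\text{ was drawn at this step}\}$.
- *Last step.* Move to $x'$.

The stage $J$ at which $x'$ is drawn satisfies $\mathbb P(J\le i)=\alpha_i$. In particular $J\le k$.

The visible part of an inserted state is the step index and the display. Its hidden part holds $(x,a)$, the current offset, and $x'$ if it has been drawn.

**Lemma 10.** *Given $(x,a,x')$, the displays $w_1,\dots,w_k$ are independent with law $\kappa$.*

**Proof.** We may sample $x'$ in advance, independently of $J$. On $\{J>i\}$, the first $i$ displays are independent draws from $\kappa$.

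Suppose that $w_1,\dots,w_{i-1}$ have law $\kappa^{\otimes(i-1)}$ given $x'$. Conditioning on them then leaves the probabilities of $\{J>i-1\}$ and $\{J=i\}$ unchanged. So the events $J<i$, $J=i$ and $J>i$ have conditional probabilities $\alpha_{i-1}$, $\alpha_{i-1}$ and $1-2\alpha_{i-1}$. The conditional law of $w_i$ is

$$\alpha_{i-1}\kappa_\iota+\alpha_{i-1}\kappa(\cdot-\iota)+(1-2\alpha_{i-1})\kappa=\kappa.\qquad∎$$

Now replace any offset with $|\zeta_i|>20k$ by $0$. This makes the state space finite. In one transition, the probability that such a replacement occurs or that $w_0\ne0$ is at most

$$4ke^{-k}+2^{-k}\le6\cdot2^{-k}.\tag{8}$$

Apply the hiding step of Appendix A.4 to the resulting process.

**Rewards and class.** Let $w(x)$ be the display at $x$, with $w=0$ at the original states. Put $g^i=0$ at the inserted states. Define

$$\tilde r(x,a)=w(x)-g^\theta(x,a)-\mathbb E[w(x_{\rm next})\mid x,a],$$

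$$r=\frac12+\frac{\tilde r}{100k},\qquad f^i_h=\frac{H-h+1}2+\frac{w-g^i}{100k}.$$

Send unreachable states to a state with display $0$. Then $r$ is a deterministic function of the state and action, with values in $[0,1]$. By construction $Q^\star=f^\theta$. All the $f^i$ have the same maximum over actions, so the class is again Bellman complete.

The inserted states are generated from $(x,a)$ by kernels that do not depend on the policy. The coverage bound $120mM^4\le b^{40}$ is therefore unchanged.

**The total reward.** Consider one delayed transition. Since $\iota$ has mean zero, $\tilde r$ equals $-g^\theta(x,a)$ at the original state. It equals $-\zeta_i$ at the $i$-th offset state, and $w_i$ at the state displaying $w_i$. These terms sum to

$$-g^\theta(x,a)+\iota=U(x')-U(x).$$

Hence $v=H/2+(U_{T+1}-U_0)/(100k)$, and $V^\star=H/2$.

**Completing the proof.** By Lemma 10 and (8), a learner in the experiment of Appendix A can simulate all the displays. For $K\le b^{m-2}$, the total variation error is at most $6(K+1)H_0b^{-4m}\le1/400$. The combined error is still below $1/100$, so (7) holds. The expected suboptimality is thus at least $1/(500k)$.

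Take $b$ to be the power of two in $[8m^2,16m^2)$. Take the largest $m$ with $(2k+2)H_0\le H$, and pad with idle steps. For large $H$ we have $b\le H$, $500k\le H$ and $H=O(m^3\log^2m)$. Therefore $b^{m-2}=\exp(\Omega(m\log m))\ge\exp(cH^{1/3})$. ∎

## C Proof of Theorem 4

We describe an elimination step, show that it makes progress, and then place it in an outer loop.

Divide all rewards and gaps by $H$, and put $\epsilon'=\epsilon/H$. Then $v\in[0,1]$, $g\in[0,1]$ and $D^\omega_h\in[0,2]$. Here $\mu_h$ denotes the state marginal of a covering distribution, which the learner does not know. Set

$$\ell=\lceil H^{2/3}\rceil,\qquad B=\lceil H/\ell\rceil,\qquad I=\lceil16CH/\epsilon'\rceil,$$

$$\psi_j=\frac{\epsilon'}{12HI\,(12H)^j},\qquad\alpha_0=1,\qquad\alpha_{j+1}=\frac{\alpha_j\psi_{j+1}}C,\qquad\gamma=\frac{\alpha_B\psi_B}4.$$

### C.1 The elimination step

The input is a policy $\pi_0$, a step $h$ and a nonempty set $\Omega$ of pairs. Each pair $\omega\in\Omega$ is assumed to satisfy $\mathbb E_{\pi_0}D_h^\omega(x_h)\ge\psi_0$. Let $\nu$ be uniform on $\Omega$.

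**A tree of policies.** The root is $(\pi_0,h,0)$. At a node $(\pi,t,j)$ and a state $x$, let $\nu_x$ maximize $\mathbb E_{\omega\sim\nu_x}D_t^\omega(x)$ among distributions with $\nu_x\le\nu/\alpha_j$.

Let $\bar\pi^\pm$ be the policy that follows $\pi$ before step $t$, draws $\omega\sim\nu_{x_t}$, runs $\omega^\pm$, and then plays uniformly. The children of the node are $(\bar\pi^\pm,t',j+1)$, for both signs and all $t+\ell\le t'\le H$. The tree has depth less than $B$ and at most $(2H)^B$ nodes.

**Tests.** At each node, collect episodes that follow $\pi$ before step $t$ and then play uniformly. For each $\omega\in\Omega$, take the policies $\pi^\pm$ of Lemma 5 at step $t$, with uniform continuation and

$$w(x)=\alpha_j\nu_x(\omega)/\nu(\omega)\in[0,1].$$

Their importance weights are at most $A^\ell$. For both members $g$ of $\omega$, estimate $(\mathbb E_{\pi^+}-\mathbb E_{\pi^-})Y_g$ to accuracy $\gamma/8$. Delete $g$ if an estimate exceeds $\gamma/4$ in absolute value.

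**Lemma 11.** *If all estimates are accurate, then $g^\star$ is not deleted, and at least a $\gamma/(2H)$ fraction of the pairs in $\Omega$ lose a member.*

**Proof.** The first claim follows from (1).

For a node $(\pi,t,j)$, put $\Psi=\mathbb E_\pi\mathbb E_{\omega\sim\nu_{x_t}}D_t^\omega(x_t)$. The root has $\Psi\ge\psi_0$. Choose a deepest node with $\Psi\ge\psi_j$. Average Lemma 5 over $\omega\sim\nu$ and divide by $\alpha_j$ to get

$$\psi_j\le\frac{\mathbb E_\nu\,\mathrm{disc}(\omega)}{\alpha_j}+\sum_\pm\sum_{t'\ge t+\ell}\mathbb E_{\bar\pi^\pm}D_{t'}^\omega(x_{t'}).\tag{9}$$

In the last term, $\omega$ is the pair drawn by $\bar\pi^\pm$ at step $t$.

Fix a child, and let $d$ be the law of $x_{t'}$ under its policy. Running one fixed probe after $\pi$ is itself a policy. Coverability and $\nu_x\le\nu/\alpha_j$ therefore give

$$\mathbb P(\omega,\ x_{t'}=x)\le C\mu_{t'}(x)\,\nu(\omega)/\alpha_j.$$

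The states with $d(x)<\psi_{j+1}\mu_{t'}(x)$ have total probability at most $\psi_{j+1}$. At every other state, the conditional law of $\omega$ is at most $\nu/\alpha_{j+1}$. It is thus feasible in the child's maximization.

The child's term in (9) is consequently at most $\Psi(\text{child})+2\psi_{j+1}\le3\psi_{j+1}$. There are at most $2H$ children, so these terms sum to at most $\psi_j/2$. Hence $\mathbb E_\nu\mathrm{disc}(\omega)\ge\alpha_j\psi_j/2\ge2\gamma$.

Since $\mathrm{disc}\le2H$, at least a $\gamma/(2H)$ fraction of the pairs have $\mathrm{disc}\ge\gamma$. In each such pair, one member has a true difference of absolute value at least $\gamma/2$. That member is deleted. ∎

### C.2 The outer loop

> **Algorithm 2: Gap Tournament under coverability**
>
> Start with all of $\mathcal G$. For $i=1,\dots,I$:
>
> 1. Pick any remaining $g^i$, and let $\pi^i=\pi_{g^i}$.
> 2. Run $\pi^i$ to estimate $V^{\pi^i}$ and all the quantities $\mathbb E_{\pi^i}D_h^\omega(x_h)$ to accuracy $\psi_0$.
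> 3. For each $h$, let $\Omega$ be the set of remaining pairs whose estimate is at least $2\psi_0$. While $\Omega\ne\emptyset$, run the elimination step on $(\pi^i,h,\Omega)$ and update $\Omega$.
>
> Return the $\pi^i$ with the largest estimated value.

**Number of episodes.** By Lemma 11, each while loop ends after $O((H/\gamma)\log(2|\mathcal F|))$ elimination steps, and we cap it at this number. Each node uses fresh data for at most $4|\mathcal F|^2$ estimates.

Let $n_1$ bound the total number of datasets. By Hoeffding's inequality, $O(H^2A^{2\ell}\gamma^{-2}\log(2n_1H|\mathcal F|/\delta))$ episodes per dataset make all estimates accurate with probability $1-\delta$. Since

$$\log(1/\gamma)=O\big(B\log(CH/\epsilon)+B^2\log(2H)\big),\qquad B\le\lceil H^{1/3}\rceil,$$

the total number of episodes is as stated.

**Suboptimality.** Assume that all estimates are accurate. Write $D^i_h$ for the disagreement of $(g^i,g^\star)$. Both functions survived every round $l<i$, so $\mathbb E_{\pi^l}D_h^i(x_h)\le3\psi_0$ for those rounds.

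We finish with the burn-in argument of Xie et al. (2023). Fix $h$. Let $d^i$ be the law of $x_h$ under $\pi^i$, and let $\tilde d^i=\sum_{l<i}d^l$. For each state $x$, the rounds with $\tilde d^i(x)<C\mu_h(x)$ contribute at most $2C\mu_h(x)$ to $\sum_id^i(x)$. In all other rounds, $d^i(x)\le\tilde d^i(x)$. Therefore

$$\sum_{i=1}^I\mathbb E_{\pi^i}D_h^i(x_h)\le4C+3I^2\psi_0.$$

By (1), the average suboptimality of the policies $\pi^i$ is at most $H(4C/I+3I\psi_0)\le\epsilon'/2$. Selecting by estimated value loses at most a further $2\psi_0\le\epsilon'/2$. Undoing the normalization shows that the output is $\epsilon$-optimal. ∎
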